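# The avalanche exponent 3/2 in weakly correlated Gaussian signals and in the field potential of independent neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Avalanche sizes with exponent 3/2 are commonly read as a sign of critical branching. We prove that this exponent can result from the usual convention of having one event per time bin on average. We consider $M\to\infty$ thresholded Gaussian signals that share a fraction $c\gg\log\log M/\log M$ of their variance, with $c$ bounded away from 1. Suppose that the residual signals have nearly as large a maximum as independent ones, and that the shared signal is not too slow. Then sizes follow, over a diverging range, a power law with exponent $1+\sqrt{1-c}/(1+\sqrt{1-c})$, which is 3/2 when $c\to0$. In that limit, with short-range residuals and a fast shared signal, the size distribution converges exactly to that of a critical branching process. With white residuals and a slow shared signal, the limiting duration law has exponent 2 up to a logarithm. The size power law also appears without shared input, in the Coulomb potential of a dense sheet of independent neurons recorded on a large array suitably smaller than the sheet.

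## I. Introduction

Neuronal avalanches are obtained by thresholding the signals of an electrode array and grouping the events that fall in consecutive time bins. Beggs and Plenz [1] found that their sizes scale as $s^{-\tau}$, with $\tau$ close to 3/2 when the bin width equals the mean interval between events. Similar statistics were later reported in local field potentials (LFP) of awake animals [2]. Since 3/2 is the exponent of a critical branching process, these observations became a central argument for criticality in the brain.

Touboul and Destexhe [3] proposed another explanation. They argued that the same exponents are generic under molecular chaos, where neurons are independent apart from a common rate. They derived the duration exponent $\alpha=2$ for slow rates, while their value $\tau=3/2$ came from simulations and from the numerical evaluation of an integral. They also observed power laws in the Coulomb potential of Poisson neurons with constant rate. To separate such laws from critical ones, they suggested testing the crackling noise relation $\gamma=(\alpha-1)/(\tau-1)$ of [4], where $\gamma$ is the exponent of the mean size at given duration.

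Later studies extended this evidence. Slowly modulated Poisson processes give approximate power laws [5], and simulated systems with latent inputs can pass the crackling test [6,7]. Thresholded Gaussian variables, a standard model of common input [8], fit LFP avalanches well [9]. Overlapping electrode fields make simulated subcritical networks look critical [10]. To our knowledge, none of these works proves that such a system has size exponent 3/2, or explains why it would select the critical value.

Here we prove this for large Gaussian arrays, under the assumptions of Section II, and show that the value is selected by the number of events per bin. The closest mathematical work concerns the maximum of $M$ Gaussian variables with long-range correlation $c$. It behaves as in the independent case when $c\log M\to0$ [11], and is governed by the shared component when $c\log M\to\infty$ [12]. Avalanches correspond to a rare event in the second regime: almost all bins are silent, and the question is what the others contain.

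## II. Avalanches in thresholded recordings

We record $M$ channels, sampled once per time bin. The signals $Z_x(t)$, $t\in\mathbb Z$, form a centered stationary Gaussian process with unit variances, whose covariances tend to zero at large lags.

An *exceedance* is a pair $(x,t)$ with $Z_x(t)>k$. An *excursion* is a maximal run of exceedances on one channel. The *events* are either all exceedances, or the first sample of each excursion, or the peak of each excursion. Unless stated otherwise, the results hold for all three conventions.

**Definition 1.** An avalanche is a maximal run of bins that each contain an event. Its size $S$ is its number of events and its duration $D$ is its number of bins. We write $\mathbb P_{\rm av}$ for the law of the avalanche starting at bin 0, given that one starts there.

By ergodicity, $\mathbb P_{\rm av}$ is the histogram of an infinitely long recording. Until Section IV we take

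$$Z_x(t)=\sqrt c\,\zeta(t)+\sqrt{1-c}\,\xi_x(t).\tag{1}$$

The common input $\zeta$ and the residual vector $\xi$ are independent centered stationary Gaussian processes with unit variances. We write $r$ for the autocorrelation of $\zeta$. If the $\xi_x(t)$ are all independent, the channels are independent neurons with a common fluctuating rate, as in [3], with a threshold in place of a rectifier.

Let $\bar\Phi$ be the standard Gaussian tail, and let $\mu=M\bar\Phi(k)$ be the mean number of exceedances per bin. All parameters may depend on $M$, which tends to infinity. We use three assumptions.

- **(H1)** $c\to c_\infty\in[0,1)$ and $c\log M/\log\log M\to\infty$.
- **(H2)** $\log\mu=o(c\log M)$.
- **(H3)** There are a constant $\eta>0$ and numbers $T\ge1$ with $\log T=o(c\log M)$ such that
$$1-r(j)\ge\eta\min\{1,\ j/(Tc\log M)\}\qquad(j\ge1).$$

Assumption (H1) allows the shared fraction to vanish, as in molecular chaos. Assumption (H3) covers an Ornstein–Uhlenbeck input with correlation time at most $Tc\log M$ bins.

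Assumption (H2) holds when the bin width equals the mean interval between events. If all exceedances are events, this rule says exactly that $\mu=1$. With one event per excursion, it implies (H2) under (H1), (H3) and $k\ge1$. Indeed, the lag-one correlation $\varrho$ of a channel satisfies $1-\varrho\ge\eta/(T\log M)$. An exceedance overshoots by less than $k(1-\varrho)$ with probability at least $1-e^{-k^2(1-\varrho)}$, and it then starts an excursion with probability at least 1/2. Hence $1\le\mu=O(T\log M)$.

The size exponent will be $\tau=1+\theta$, where

$$\theta=\frac{\sqrt{1-c_\infty}}{1+\sqrt{1-c_\infty}}.\tag{2}$$

Thus $\tau=3/2$ for $c_\infty=0$, and $1.41<\tau\le1.5$ for every $c_\infty\le1/2$.

## III. Avalanches under weak common input

### A. A universal size exponent

The residuals enter through a single number $w$, defined by

$$\operatorname{median}\Big(\max_x\xi_x(0)\Big)=\sqrt{2\log M}-\frac{w}{\sqrt{2\log M}}.$$

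A union bound gives $w\ge0$. For independent residuals, $w=O(\log\log M)$.

**Theorem 1.** *Assume (1), (H1)–(H3) and $w=o(c\log M)$, and set $\Omega=1+w+\log T$. For every $\varepsilon>0$ there are $C,\delta>0$ such that, for large $M$,*

$$e^{-C\Omega}s^{-\theta-\varepsilon}\le\mathbb P_{\rm av}(S\ge s)\le e^{C\Omega}s^{-\theta+\varepsilon}\qquad(1\le s\le M^{\delta c}),\tag{3}$$

$$\mathbb P_{\rm av}(D>j)\le\exp\big(C\Omega-\delta\min\{j/T,\ c\log M\}\big)\qquad(j\ge1).\tag{4}$$

*In particular, $\mathbb P_{\rm av}(S\ge s)=s^{-\theta+o(1)}$ whenever $\Omega\ll\log s\ll c\log M$.*

No geometry is assumed. When $c_\infty>0$, the condition on $w$ only asks that the median of the residual maximum be $(1+o(1))\sqrt{2\log M}$.

The value 3/2 has a simple heuristic origin. For small $c$, the event rate given $\zeta$ is nearly lognormal, with large log-variance $\sigma^2\approx2c\log M$. Broad lognormal laws are known to resemble power laws, with a slope that depends on their parameters [13]. If the mean is one, the density is proportional to $\lambda^{-3/2}e^{-(\log\lambda)^2/2\sigma^2}$, whatever $\sigma$ is. The binning convention imposes this mean.

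### B. Analytical derivation

Below, $C,\delta,\beta$ are positive constants that may change from line to line. They may depend on $\varepsilon$ and on the sequence of models, but not on $M,s,j$. Inequalities are asserted for large $M$.

We use three standard Gaussian facts. The function $\bar\Phi$ is log-concave. The function $e^{z^2/2}\bar\Phi(z)$ decreases. The hazard rate of a centered Gaussian of variance $v$ at a point $p>0$ lies between $p/v$ and $p/v+1/p$.

Set

$$\ell=\tfrac12\log M,\quad V=\frac{\ell}{1-c},\quad A=V-\ell,\quad X=\sqrt V\,Z,\quad u=\sqrt V\,k.$$

Then $A\asymp c\log M$. By (H1) and (H2), $k^2=2\log(M/\mu)+O(\log\ell)=4\ell+o(A)$. Therefore $u=2\sqrt{\ell V}+o(A)$, and

$$(u-2\ell)/A\longrightarrow2\theta.\tag{5}$$

From now on, (H2) is used only through (5) and $0<\theta<1$.

Let $Y_{(s)}$ denote the $s$-th largest coordinate of a vector $Y$, or $-\infty$ if there is none. We first show that a high maximum forces many high coordinates. The rotation used in the proof is an idea of Chatterjee, Dembo and Ding [14], used near the maximum by Biskup and Louidor [15].

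**Lemma 1.** *Let $Y$ be a centered Gaussian vector with variances at most $v$, and let $m>0$ satisfy $\mathbb P(Y_{(1)}\ge m)\ge1/2$. Suppose that $\phi\in(0,\pi/2)$ solves $m\sin\phi=\sqrt v\,(2+\sqrt{2\log 8s})$. Then*

$$\mathbb P\big(Y_{(s)}>m\cos\phi-2\sqrt v\sin\phi\big)\ge1/4.$$

*Proof.* Let $Y'$ be an independent copy of $Y$. Then $U=Y\cos\phi+Y'\sin\phi$ and $U'=Y\sin\phi-Y'\cos\phi$ are also independent copies of $Y$. Let $x^*$ be the first maximizer of $U$. With probability at least $\frac12\cdot\frac34$, we have $U_{x^*}\ge m$ and $|U'_{x^*}|<2\sqrt v$.

Since $Y=U\cos\phi+U'\sin\phi$ and $Y'=U\sin\phi-U'\cos\phi$, on this event

$$x^*\in H:=\{x:Y_x>m\cos\phi-2\sqrt v\sin\phi\},\qquad Y'_{x^*}>\sqrt{2v\log8s}.$$

The set $H$ is independent of $Y'$. By a union bound, the probability that $|H|<s$ and that $Y'$ exceeds $\sqrt{2v\log 8s}$ somewhere on $H$ is at most $1/8$. Hence $\mathbb P(|H|\ge s)\ge3/8-1/8$. ∎

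The next statement is general enough to cover field potentials as well.

**Proposition 1.** *Assume (H1)–(H3). Suppose that $X_x(t)=b_xG(t)+Y_x(t)$, where $G$ and $Y$ are independent centered stationary Gaussian processes, $G$ has autocorrelation $r$, and uniformly in $x$,*

$$\operatorname{Var}G=A+O(1),\qquad b_x=1+O(1/A),\qquad\operatorname{Var}Y_x\le\ell+O(1).$$

*Suppose that $m=2\ell+o(A)$ satisfies $\mathbb P(Y_{(1)}\ge m)\ge1/2$. Suppose finally that, for some $0\le w=o(A)$ and every $\varepsilon>0$,*

$$\mathbb P\big(Y_{(s)}>m+w-(\tfrac12-\varepsilon)\log s+y\big)\le Ce^{-(2-\varepsilon)y}\qquad(s\ge1,\ y\ge0).\tag{6}$$

*Then (3) and (4) hold with $\Omega=1+w+\log T$.*

*Proof.* Let $N_t$ be the number of exceedances in bin $t$. Set $h=u-m$ and $Q=\bar\Phi(h/\sqrt A)$. By (5), $h/A\to2\theta$. We take $\varepsilon$ small, and absorb its constant multiples by renaming it.

**Step 1: one bin.** Let $b_-$ and $b_+$ be the smallest and largest $b_x$. The variables $b_\pm G$ have variance $A+O(1)$, so $\mathbb P(b_\pm G>h)\asymp Q$. Their hazard rates $\kappa_\pm$ at $h$ tend to $2\theta$. The Gaussian facts give

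$$\begin{aligned}\mathbb P(b_\pm G>h-y)&\le CQe^{\kappa_\pm y}&&(y\in\mathbb R),\\ \mathbb P(b_-G>h+y)&\ge C^{-1}Qe^{-(2\theta+\varepsilon)y}&&(0\le y\le\varepsilon A/2).\end{aligned}\tag{7}$$

If $N_0\ge s$, one of $b_\pm G$ exceeds $h-(Y_{(s)}-m)$. Conditioning on $Y$ and using (6), we obtain for all $s\ge1$

$$\mathbb P(N_0\ge s)\le CQ\sum_\pm\mathbb E\,e^{\kappa_\pm(Y_{(s)}-m)}\le CQe^{2w}s^{-\theta+\varepsilon}.\tag{8}$$

For the lower bound, apply Lemma 1 with $v=\ell+O(1)$, so that $v/m\to1/2$. For $s\le M^\delta$ with $\delta$ small, the angle $\phi$ exists and is small. Moreover

$$m(1-\cos\phi)=\frac vm\,\frac{(2+\sqrt{2\log8s})^2}{1+\cos\phi},\qquad\sqrt v\sin\phi=\frac vm\,(2+\sqrt{2\log8s}).$$

Thus $Y_{(s)}>m-y$ with probability at least 1/4, where $y=(\frac12+\varepsilon)\log s+C$. If also $b_-G>h+y$, then $N_0\ge s$. Independence, (7) and $A=O(\ell)$ give

$$\mathbb P(N_0\ge s)\ge C^{-1}Qs^{-\theta-\varepsilon}\qquad(1\le s\le e^{\delta A}).\tag{9}$$

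**Step 2: two bins.** Fix $j\ge1$. Put $q=A(1-r(j))$ and $y=\theta^2q/32$, so that $y\le h/2$. Let $\chi_t=Y_{(1)}(t)-m$. Since $\kappa_\pm+1-\theta\to1+\theta<2$, (6) and (7) give

$$\mathbb P(N_t\ge1,\ \chi_t>y)\le CQ\sum_\pm\mathbb E\big[e^{\kappa_\pm\chi_t};\chi_t>y\big]\le CQe^{2w-(1-\theta)y}.$$

Suppose instead that $N_0,N_j\ge1$ and $\chi_0,\chi_j\le y$. Then $b_+G(0)$ and $b_+G(j)$ both exceed $h-y$, and so does their average. Let $z=(h-y)/\sqrt{\operatorname{Var}(b_+G)}$, which satisfies $z^2\ge\theta^2A/2$. The average exceeds $h-y$ with probability

$$\bar\Phi\Big(z\sqrt{\tfrac{2}{1+r(j)}}\Big)\le\bar\Phi(z)\,e^{-z^2(1-r(j))/4}\le CQe^{2y-\theta^2q/8}.$$

Adding the two cases,

$$\mathbb P(N_0\ge1,\ N_j\ge1)\le CQ\exp\big(2w-\beta A(1-r(j))\big).\tag{10}$$

Assumption (H3) has not been used so far.

**Step 3: avalanches.** Call a *burst* a maximal run of bins with $N_t\ge1$. Every excursion and every avalanche lies inside one burst. Let $E_J$ be the event that bin 0 belongs to a burst not contained in $(-J,J)$. On $E_J$, we have $N_0\ge1$ and $N_J+N_{-J}\ge1$. By (10) and (H3),

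$$\mathbb P(E_J)\le CQe^{2w-\beta J/T}\qquad(J\le TA).$$

Let $\pi(s)$ be the probability that an avalanche of size at least $s$ starts at bin 0. Outside $E_J$, such an avalanche has a bin in $[0,J)$ with at least $s/J$ exceedances.

Conversely, suppose that $N_0\ge2Js$ and that $E_J$ fails. The burst of bin 0 then contains at least $2Js$ excursions, each of which supplies an event. One of its bins holds at least $s$ events, so an avalanche of size at least $s$ starts in $(-J,J)$. By stationarity,

$$\frac{\mathbb P(N_0\ge2Js)-\mathbb P(E_J)}{2J}\le\pi(s)\le J\,\mathbb P(N_0\ge s/J)+\mathbb P(E_J).$$

Choose $J=\lceil C_1T(\Omega+\log s)\rceil$, with $C_1$ large and then $\delta$ small. For $s\le M^{\delta c}$, we have $J\le TA$, and (9) applies at $2Js$. Also, $\mathbb P(E_J)$ is at most half of the lower bound that (9) gives there. With (8), this yields

$$C^{-1}QJ^{-2}s^{-\theta-\varepsilon}\le\pi(s)\le CQe^{2w}J^2s^{-\theta+\varepsilon}.$$

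Since $J^2\le e^{C\Omega}s^\varepsilon$ and $\mathbb P_{\rm av}(S\ge s)=\pi(s)/\pi(1)$, we obtain (3). Finally, $\mathbb P_{\rm av}(D>j)\le\mathbb P(N_0\ge1,N_j\ge1)/\pi(1)$, so (10) and (H3) give (4). ∎

*Proof of Theorem 1.* Take $G=\sqrt A\,\zeta$, $Y=\sqrt\ell\,\xi$, $b_x=1$ and $m=2\ell-w/2$, which is the median of $Y_{(1)}$. We have $se^{2Y_{(s)}}\le\sum_xe^{2Y_x}$, and the sum has mean $e^{4\ell}$. Markov's inequality gives

$$\mathbb P\big(Y_{(s)}>2\ell-\tfrac12\log s+y\big)\le e^{-2y}.$$

This implies (6), and Proposition 1 applies. ∎

### C. Fast input: the exact law of critical branching

Let $\Sigma$ be the correlation matrix of $\xi(0)$. We call the residuals *short-range* if two conditions hold:

- $|\Sigma_{xy}|\le\varrho_0$ for all $x\ne y$, with a constant $\varrho_0<1$;
- for every $a>0$ and large $M$, each channel $x$ has at most $M^a$ partners $y$ with $|\Sigma_{xy}|>a/\log M$.

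On a lattice, the second condition allows any fixed decay faster than $1/\log(\text{distance})$.

**Theorem 2.** *Assume (1), (H1), (H2), short-range residuals, and $(1-r(1))\,c\log M\to\infty$. Then $\mathbb P_{\rm av}(D=1)\to1$, and for every integer $s\ge1$,*

$$\mathbb P_{\rm av}(S\ge s)\longrightarrow\frac{\Gamma(s-\theta)}{\Gamma(s)\,\Gamma(1-\theta)}.$$

*If $c\to0$, the limit is the law of the total progeny of a critical branching process with geometric offspring:*

$$\mathbb P_{\rm av}(S=s)\longrightarrow\frac1s\binom{2s-2}{s-1}2^{1-2s}.$$

This is the avalanche size law of the standard critical model in which each active neuron activates others at the rate at which it becomes quiescent.

*Proof.* Keep $G$ and $Y$ as above, and now define $m$ by $M\,\mathbb P(Y_x>m)=1$. Then $m=2\ell+O(\log\ell)=2\ell+o(A)$, and the hazard rate $\kappa^*$ of $Y_x$ at $m$ tends to 2. For every real $y$,

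$$M\,\mathbb P(Y_x>m+y)\le e^{-\kappa^*y},\qquad M\,\mathbb P(Y_x>m+y)\to e^{-2y}.\tag{11}$$

Markov's inequality gives (6) with $w=0$.

By Appendix A, the number of coordinates above $m+y$ is asymptotically Poisson with mean $e^{-2y}$. Hence $Y_{(s)}-m$ converges in law to $-\frac12\log\mathcal E_s$, where $\mathcal E_s$ is a sum of $s$ independent unit exponentials. In particular $\mathbb P(Y_{(1)}\ge m)\to1-1/e>1/2$, so Steps 1 and 2 apply.

The ratio $\mathbb P(G>h-y)/Q$ converges locally uniformly to $e^{2\theta y}$. Evaluated at $y=Y_{(s)}-m$, it is uniformly integrable by (6) and (7). Therefore

$$\frac{\mathbb P(N_0\ge s)}{Q}\longrightarrow\mathbb E\,\mathcal E_s^{-\theta}=\frac{\Gamma(s-\theta)}{\Gamma(s)}.$$

By (10), $\mathbb P(N_0\ge1,\ N_{-1}+N_1\ge1)=o(Q)$. If $N_0\ge1$ and $N_{\pm1}=0$, bin 0 is an avalanche of size $N_0$. This proves the claim on $D$ and gives $\pi(s)=\mathbb P(N_0\ge s)+o(Q)$, from which the limit follows.

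The limit is Sibuya's law [16], with generating function $f(z)=1-(1-z)^\theta$. For $\theta=1/2$, it solves $f=z/(2-f)$. This is the total progeny equation for the offspring probabilities $2^{-i-1}$, $i\ge0$, whose mean is one. ∎

### D. Slow input: durations and the crackling noise relation

The next result adapts the slow-rate calculation of [3] to our model.

**Theorem 3.** *Assume (1), (H1), (H2) and $(1-r(1))\,c\log M\to0$. Let the $\xi_x(t)$ be independent across channels and bins, and let all exceedances be events. Then, for each $d\ge1$,*

$$\mathbb P_{\rm av}(D=d)\longrightarrow p_d=\frac{\int_0^\infty\lambda^{-1-\theta}e^{-2\lambda}(1-e^{-\lambda})^d\,{\rm d}\lambda}{\int_0^\infty\lambda^{-1-\theta}e^{-\lambda}(1-e^{-\lambda})\,{\rm d}\lambda},$$

*and $\mathbb E_{\rm av}[S\mid D=d]$ converges to a limit $s_d$. As $d\to\infty$, we have $p_d\sim C_\theta\,d^{-2}(\log d)^{-1-\theta}$ with $C_\theta>0$, and $s_d\sim d\log d$.*

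*Proof.* Take $m$ as in (11) and put $g_t=G(t)-h$. Given $G$, the $N_t$ are independent binomial variables with means $\lambda_t=M\bar\Phi((m-g_t)/\sqrt\ell)\le e^{\kappa^*g_t}$.

The density of $g_0$, divided by $Q$, converges to $2\theta e^{-2\theta g}$ and is bounded by $Ce^{-hg/A}$. Given $g_0$, the variable $g_t$ is Gaussian with mean $r(t)g_0-(1-r(t))h$ and variance $A(1-r(t)^2)$. Since $1-r(t)\le t^2(1-r(1))$, it converges to $g_0$. So, given $g_0=g$, the counts in any fixed window converge to independent Poisson variables with mean $\lambda=e^{2g}$. Their second moments stay bounded.

Consider an avalanche starting at bin 1. We need the expectations of three variables: the indicator that it exists, the indicator that it has duration $d$, and the product of the latter with its size. All three are at most $\mathbf 1_{N_0=0}\sum_{t=1}^dN_t$. Their conditional means given $g_0$ are therefore at most $e^{-\lambda_0}\sum_{t=1}^d\mathbb E[\lambda_t\mid g_0]$. For fixed $d$, we bound this quantity in three ranges.

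- For $g_0\le0$, it is at most $Ce^{(2-\varepsilon)g_0}$.
- For $0\le g_0\le\ell/2$, it is bounded. Indeed $\mathbb E[\lambda_t\mid g_0]\le Ce^{3g_0}$, while the hazard rate bound gives $\lambda_0\ge e^{g_0}$.
- For $g_0>\ell/2$, it is at most $dMe^{-M^{1/4}}$.

Dominated convergence applies. After division by $Q$, the three expectations converge to the integrals against $\theta\lambda^{-1-\theta}{\rm d}\lambda$ of

$$e^{-\lambda}(1-e^{-\lambda}),\qquad e^{-2\lambda}(1-e^{-\lambda})^d,\qquad d\cdot\lambda e^{-2\lambda}(1-e^{-\lambda})^{d-1}.$$

This gives $p_d$ and $s_d$. In the last two integrals, the region $\lambda<\frac12\log d$ contributes $O(de^{-\sqrt d})$. On the rest, substitute $z=de^{-\lambda}$ and use $\int_0^\infty ze^{-z}{\rm d}z=1$. The two integrals are then asymptotic to $\theta d^{-2}(\log d)^{-1-\theta}$ and $\theta d^{-1}(\log d)^{-\theta}$. ∎

Theorems 1 and 3 apply together to an Ornstein–Uhlenbeck input with correlation time $Tc\log M$, provided $T\to\infty$ and $\log T=o(c\log M)$. If $c\to0$, this one system has $\tau=3/2$, $\alpha=2$ and $\gamma=1$, whereas the crackling noise relation requires $\gamma=2$. The relation fails because the exponents describe different avalanches. The exponents $\alpha$ and $\gamma$ are read on durations much shorter than $T$, and $\tau$ on sizes beyond any fixed power of $T\log M$.

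## IV. Local field potentials of independent neurons

We now remove the common input and use the Coulomb model of [3]. Place $\mathcal N$ neurons at independent uniform positions $z_i\in[-L,L]^2$. Their currents $I_i(t)$ are independent of each other and of the positions. Each is a copy of one stationary sequence with finite nonzero variance and with autocorrelation $r(j)$ tending to zero. Poisson spike trains filtered by exponential synapses are an example.

The $M=n^2$ electrodes sit at a fixed height $a_0>0$ above the points $x\in\{1,\dots,n\}^2$. Up to a constant factor, they record

$$\sum_{i=1}^{\mathcal N}K(x-z_i)\,I_i(t),\qquad K(z)=(|z|^2+a_0^2)^{-1/2}.$$

Each signal is centered and divided by its standard deviation. We first let $\mathcal N\to\infty$. For almost all positions, Lindeberg's theorem gives convergence to a Gaussian process $Z$ with

$$\mathbb E\,Z_x(t)Z_y(t')=\frac{F_{xy}\,r(t-t')}{\sqrt{F_{xx}F_{yy}}},\qquad F_{xy}=\frac1{2\pi}\int_{[-L,L]^2}K(x-z)K(y-z)\,{\rm d}z.$$

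Almost surely, $Z$ has finite excursions, no ties within a channel, and no value equal to $k$. The avalanche laws therefore converge to those of $Z$. By symmetry, negative and positive deflections have the same limiting statistics.

**Theorem 4.** *Put $c=1-\log n/\log L$, let $n\to\infty$, and assume (H1)–(H3). Then the avalanches of $Z$ satisfy (3) and (4) with $\Omega=1+\log T$.*

*If $r$ does not depend on $n$, then (H3) holds automatically with $T=1$. In that case, for every $\varepsilon>0$ there are $C,\delta>0$ such that, for large $n$,*

$$C^{-1}s^{-\theta-\varepsilon}\le\mathbb P_{\rm av}(S\ge s)\le Cs^{-\theta+\varepsilon}\qquad\big(1\le s\le(L/n)^\delta\big).$$

The size exponent is thus exactly 3/2 when $\log\log n\ll\log(L/n)\ll\log n$. Even for a sheet as large as $L=n^2$, it is $\sqrt2$.

*Proof.* Here $\ell=\log n$, $V=\log L$ and $A=\log(L/n)$. Let $\rho_{xy}=\max\{1,|x-y|\}$. We first show that, uniformly in $x$ and $y$,

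$$F_{xy}=\log L-\log\rho_{xy}+O(1).\tag{12}$$

The disc $|z-x|\le2\rho_{xy}$ contributes $O(1)$. For $x=y$, this holds because $K$ is bounded. For $x\ne y$, one of the two distances is at least $\rho_{xy}/2$, so the integrand is at most $2\rho_{xy}^{-1}(|z-x|^{-1}+|z-y|^{-1})$.

Outside the disc, the integrand equals $|z-x|^{-2}+O(\rho_{xy}|z-x|^{-3})$, and the error integrates to $O(1)$. The sheet lies between the discs of radii $L/2$ and $3L$ around $x$. Integrating the main term gives (12).

It follows that $X=\sqrt V Z$ has equal-time covariance $V-\log\rho_{xy}+O(1)$. Let $G=M^{-1}\sum_xX_x$. Uniformly in $x$, we have $M^{-1}\sum_y\log\rho_{xy}=\ell+O(1)$. Hence $\operatorname{Cov}(X_x,G)$ and $\operatorname{Var}G$ both equal $A+O(1)$. Define

$$b_x=\frac{\operatorname{Cov}(X_x,G)}{\operatorname{Var}G}=1+O(1/A),\qquad Y_x=X_x-b_xG.$$

The covariance of $X$ factorizes in space and time. The processes $G$ and $Y$ are therefore independent, and $G$ has autocorrelation $r$. Moreover

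$$\operatorname{Cov}(Y_x,Y_y)=\log n-\log\rho_{xy}+O(1).\tag{13}$$

For centered Gaussian fields satisfying (13), Ding, Roy and Zeitouni [17, Theorem 1.2] proved that $Y_{(1)}-2\ell+\frac34\log\ell$ is tight. We may thus take $m=2\ell-\frac34\log\ell-C_0$ with $C_0$ large, and $m=2\ell+o(A)$ by (H1). Appendix B proves (6) with $w=0$, so Proposition 1 applies.

Finally, an autocorrelation that equals 1 at a nonzero lag is periodic. A fixed $r$ tending to zero therefore satisfies $\sup_{j\ge1}r(j)<1$, which gives (H3) with $T=1$. ∎

Up to bounded terms, (13) is the covariance of the two-dimensional Gaussian free field. The scale invariance of this recording comes from Coulomb's law alone.

## V. Discussion

Under the stated assumptions, we have obtained the following results.

(i) With about one event per bin, thresholded Gaussian signals have the size exponent given by (2). It equals 3/2 when the shared fraction of variance vanishes slowly enough.

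(ii) In that limit, fast input and short-range residuals give exactly the size law of a critical branching process, although no channel acts on another.

(iii) With slow input and white residuals, the exponents 3/2 and 2 coexist, on different ranges, and the crackling noise relation fails.

(iv) Volume conduction produces the same size exponent from a dense sheet of stationary, independent neurons.

Result (ii) limits what better fitting can achieve. For any fixed number of independently sampled sizes, the power of a test against the critical branching law becomes no larger than its level as $M\to\infty$.

The mechanism can still be detected in two ways. First, by (4) and (10), its durations have a much shorter range than its sizes. With fixed $r$, almost all avalanches occupy a single bin. This supports the use of joint size and duration statistics recommended in [3].

Second, the exponent moves with the threshold. Suppose that $c\to0$ and that (H2) is replaced by $\log\mu/(c\log M)\to\nu\in(-1,1)$. Then $k^2=4\ell(1-\nu c)+o(A)$, so (5) holds with $2\theta=1-\nu$. The same proofs give

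$$\tau=\frac32-\frac\nu2.$$

Within this family, the critical value appears precisely when the event count per bin is of order one on the logarithmic scale of (H2).

The results are asymptotic, and their large parameter $c\log M$ grows slowly. They give no quantitative guarantee for small arrays. On an $8\times8$ array, the simulations of [10] showed no power law for Poisson neurons. We have not treated shape collapse, recurrent integrate-and-fire networks, or a finite density of sources in the Coulomb model. Whether this mechanism accounts for a given cortical recording remains an empirical question.

## Appendix A: Poisson limit for short-range residuals

This is Berman's comparison argument [11]. Fix $y$, put $z=(m+y)/\sqrt\ell$, and let $N$ count the coordinates of $\xi(0)$ above $z$. By (11), $z^2\sim2\log M$ and $e^{-z^2}\le CM^{-2}\log M$.

Let $f:\mathbb N\to[0,1]$. A nondegenerate Gaussian density $p$ satisfies $\partial p/\partial\Sigma_{xx'}=\partial^2p/\partial\xi_x\partial\xi_{x'}$ for $x\ne x'$. Integrating against $f(N)$ produces a second difference of $f$, so

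$$\Big|\frac{\partial\,\mathbb Ef(N)}{\partial\Sigma_{xx'}}\Big|\le\frac{e^{-z^2/(1+\Sigma_{xx'})}}{\pi\sqrt{1-\Sigma_{xx'}^2}}.$$

Interpolate linearly from the identity matrix to $\Sigma$. The total variation distance between the law of $N$ and the binomial law with parameters $M$ and $\bar\Phi(z)$ is then at most

$$C\sum_{x\ne x'}|\Sigma_{xx'}|\,e^{-z^2/(1+|\Sigma_{xx'}|)}.$$

Pairs with $|\Sigma_{xx'}|>a/\log M$ contribute at most $CM^{1+a-2/(1+\varrho_0)}\log M$, which tends to zero for small $a$. The other pairs contribute at most $Ca$. Letting $a\to0$ proves that $N$ is asymptotically Poisson with mean $e^{-2y}$.

## Appendix B: High points of a log-correlated field

We prove (6) with $w=0$ for fields satisfying (13). Sharper level-set estimates are known for branching Brownian motion [18].

Let $B_j$ be the maximum in generation $j$ of a branching random walk on the 4-ary tree, with independent centered Gaussian steps of variance $\log2$. Put $\bar m_j=2j\log2-\frac34\log j$. Bramson, Ding and Zeitouni [19, Corollary 2.5 and Lemma 2.7] proved that

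$$\begin{aligned}\mathbb P(B_j>\bar m_j+y)&\le Cye^{-2y}&&(j,y\ge2),\\ \mathbb P(B_j>\bar m_j+y)&\ge C^{-1}ye^{-2y}&&(1\le y\le\sqrt j).\end{aligned}\tag{14}$$

Let $i=\lceil\log_2n\rceil$. Dyadic subdivision identifies the electrodes with vertices of generation $i$. Attach to each electrode $x$ an independent branching random walk of depth $j$ started at $Y_x$, and call $W$ the resulting field on the leaves.

By (13), there is a constant $C_2$ such that every variance of $W$ is at most $(i+j)\log2+C_2$. Also, two leaves whose last common ancestor lies in generation $i'$ have covariance at least $i'\log2-C_2$.

Fix an integer $i_0$ with $i_0\log2\ge2C_2$. Add to each leaf a positive multiple of one independent standard Gaussian, so that its variance becomes $(i+j+i_0)\log2$. Each multiplier is at least $\sqrt{C_2}$, so the new covariances are at least $i'\log2$.

Compare this field with a branching random walk of depth $i+j+i_0$, restricted to one descendant of each leaf. The variances agree, and our field has the larger covariances. The added Gaussian is positive with probability 1/2, so Slepian's inequality gives

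$$\mathbb P(\max W>t)\le2\,\mathbb P(B_{i+j+i_0}>t).\tag{15}$$

For $s\ge9$, take $z=\frac12\log s$ and $j=\lceil z^2\rceil$. By (14), each attached walk gains more than $\bar m_j+z$ with probability at least $1/(Cs)$. Given $Y_{(s)}>t$, at least one of the walks attached to the $s$ highest electrodes does so with probability bounded below. Hence

$$\mathbb P(Y_{(s)}>t)\le C\,\mathbb P(B_{i+j+i_0}>t+\bar m_j+z).$$

We have $\bar m_{i+j+i_0}\le m+\bar m_j+\frac34\log j+C$. The upper bound in (14) then yields

$$\mathbb P\big(Y_{(s)}>m-\tfrac12\log s+\tfrac34\log j+y\big)\le C(1+y)e^{-2y}\qquad(y\ge0).$$

Since $\log j\le\varepsilon\log s+C$, this gives (6). For $s<9$, use $Y_{(s)}\le Y_{(1)}$ and (15) with $j=0$.
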